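# Direct proofs of the pairwise distortion bounds for compression and quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Nuzman, Chae, Mestav and Mitra show that the pairwise dimension (PD) of a source bounds its Rényi information dimension (RID) from below. Their proof imports a representation of the RID by probabilities of balls. We prove the bound from the definitions, using one inclusion of events and one application of Jensen's inequality. No equivalence between definitions of dimension is needed. We also obtain the resulting rate-distortion bound without the Kawabata–Dembo theorem, and show that the RID bound and the random codebook bound are a sum and an integral of the same inequality.

## 1. Introduction

The cost of describing a source at fine resolution is governed by its intrinsic dimension. One measure of this dimension is the RID [2, 3], the growth rate of the entropy of the source on a shrinking grid. Kawabata and Dembo [4] identify it with the growth rate of the rate-distortion function. Another measure is the correlation dimension of Grassberger and Procaccia [5], which depends only on distances between pairs of samples.

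That the correlation dimension is at most the information dimension goes back to [5, 6], where the correlation integral is replaced by a sum of squared cube probabilities. Rigorous treatments of these dimensions and their relations include [7, 8, 9].

In [1], the correlation integral is extended to the *pairwise distortion distribution* (PDD), whose exponent at zero is the PD. The main result, Proposition 1 there, bounds the RID below by the calibrated PD. It is deduced from [3, Proposition 4] and then transferred to the rate-distortion function through [4]. A companion result bounds the distortion of random codebook quantization (RCQ). Both bounds are restated in [10].

In this note, we prove these statements in full without either imported theorem. For the RID bound, the simplification is to remove the two-sided comparison of balls with cubes. The two steps that remain are classical, and the idea of counting pairs in a common cube belongs to [5]. For the RCQ bound, we only condense the proof in [1]. Section 4 states what is gained and what is not.

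## 2. Background

Let $X\sim\mathcal D$ be a random vector in $\mathbb R^N$. We assume no density, moment or support condition. Logarithms are natural, and the Shannon entropy $H$ may be infinite.

**Definition 1 (RID [2]).** For a positive integer $m$, let $\langle X\rangle_m=\lfloor mX\rfloor/m$, with the floor taken in each coordinate. When the limit exists,
$$
d_I(X)=\lim_{m\to\infty}\frac{H(\langle X\rangle_m)}{\log m}.
$$

**Definition 2 (PDD and PD [1]).** Let $\rho\ge0$ be a measurable distortion function, and let $X_1,X_2\sim\mathcal D$ be independent. The PDD and, when the limit exists, the PD are
$$
F(r)=P[\rho(X_1,X_2)\le r],\qquad
d_P(\mathcal D,\rho)=\lim_{r\to0}\frac{\log F(r)}{\log r}.
$$

For RCQ, draw codewords $C_1,C_2,\dots\sim\mathcal D$ independently of each other and of $X$. The distortion with $L$ codewords is $\Delta_L=\min_{n\le L}\rho(X,C_n)$, and its mean is $\mu_L=E[\Delta_L]$.

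## 3. PDD-based bounds

### 3.1. From PDD to RID

The main result rests on the fact that two samples with the same quantized value are close.

**Proposition 1 ([1, Proposition 1]).** *Let $\rho(x,y)=\|x-y\|_p^\nu$ with $1\le p\le\infty$ and $\nu>0$. Whenever the two dimensions exist,*
$$
\nu\,d_P(\mathcal D,\rho)\le d_I(X).
$$

*Proof.* Let $q_z$ be the nonzero probabilities of the values of $\langle X\rangle_m$, and put $r_m=(N/m)^\nu$. A cube of side $1/m$ has diameter at most $N/m$ in the $p$-norm, so $\langle X_1\rangle_m=\langle X_2\rangle_m$ implies $\rho(X_1,X_2)\le r_m$. Hence
$$
F(r_m)\;\ge\;\sum_z q_z^2\;=\;\sum_z q_z\,e^{\log q_z}\;\ge\;e^{-H(\langle X\rangle_m)}. \tag{1}
$$
The last step is Jensen's inequality, and it is trivial if the entropy is infinite. For $m\ge 2$, this gives
$$
\frac{-\log F(r_m)}{\log m}\le\frac{H(\langle X\rangle_m)}{\log m}.
$$
Since $\log r_m\sim-\nu\log m$, the left side tends to $\nu\,d_P(\mathcal D,\rho)$. The right side tends to $d_I(X)$. ∎

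This completes the proof of the main result. Nothing below is needed for it.

**Remark.** The limits need not exist. With $m(r)=\lceil Nr^{-1/\nu}\rceil$ we have $r_{m(r)}\le r$, so (1) gives $-\log F(r)\le H(\langle X\rangle_{m(r)})$. As $r\to0$, $m(r)$ runs through all large integers, and $\log r\sim-\nu\log m(r)$. Proposition 1 therefore holds with lower limits on both sides, and with upper limits on both sides.

### 3.2. From PDD to RCQ

The companion bound holds for every distortion function. The argument is that of [1], written for tail probabilities.

**Proposition 2 ([1, Proposition 2]).** *For every measurable $\rho\ge0$ and every integer $L\ge1$,*
$$
\mu_L\ge\int_0^\infty(1-F(r))^L\,dr.
$$

*Proof.* Let $W=P[\rho(X,C_1)>r\mid X]$. Independence of the codewords and Jensen's inequality give
$$
P[\Delta_L>r]=E[W^L]\ge(E[W])^L=(1-F(r))^L. \tag{2}
$$
Integrate over $r\ge0$. ∎

**Remark.** Summing (2) over $L$ also yields Proposition 1, so one use of convexity suffices for both results. In the setting of Proposition 1, let $Q\in(0,1]$ be the probability of the grid cube containing $X$. If $\Delta_L>r_m$, then no codeword lies in that cube, so $P[\Delta_L>r_m]\le E[(1-Q)^L]$. The series $-\log t=\sum_{L\ge1}(1-t)^L/L$ and monotone convergence give
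$$
H(\langle X\rangle_m)=\sum_{L\ge1}\frac{E[(1-Q)^L]}{L}
\;\ge\;\sum_{L\ge1}\frac{P[\Delta_L>r_m]}{L}
\;\ge\;-\log F(r_m).
$$
The series for the entropy is known from entropy estimation [11].

### 3.3. From PDD to rate-distortion dimension

Let $\rho(x,y)=\|x-y\|^\nu$ for any norm and any $\nu>0$. The rate-distortion function and its dimension [4] are
$$
R(\delta)=\inf_{Y:\,E[\rho(X,Y)]\le\delta}I(X;Y),\qquad
d_R(\mathcal D)=\lim_{\epsilon\to0}\frac{R(\epsilon^\nu)}{\log(1/\epsilon)}.
$$
In [1], the bound on $d_R$ comes from the identity $d_R=d_I$ of [4]. We use only two textbook forms of the data-processing inequality [12]:

- If $X-Y-X'$ is a Markov chain, then $I(X;Y)\ge I(X;X')$.
- If an event has probabilities $a$ and $b$ under two laws, then the relative entropy of the first law with respect to the second is at least
$$
a\log\frac ab+(1-a)\log\frac{1-a}{1-b}\;\ge\;a\log\frac1b-\log2 .
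$$

**Proposition 3.** *For all $\delta,r>0$,*
$$
R(\delta)\ge\Big(1-\frac{2^{\nu+1}\delta}{r}\Big)\log\frac1{F(r)}-\log2. \tag{3}
$$
*In particular, $\nu\,d_P(\mathcal D,\rho)\le d_R(\mathcal D)$ whenever the two dimensions exist.*

*Proof.* We have $F(r)>0$, since every grid has a cube of positive probability. Suppose $E[\rho(X,Y)]\le\delta$. Given $Y$, draw $X'$ from the conditional law of $X$, independently of $X$. Then $(X',Y)$ has the same law as $(X,Y)$.

If $\rho(X,X')>r$, the triangle inequality forces $\rho(X,Y)$ or $\rho(X',Y)$ to exceed $2^{-\nu}r$. By Markov's inequality,
$$
a:=P[\rho(X,X')\le r]\ge1-2^{\nu+1}\delta/r.
$$
Under the product of the marginals of $(X,X')$, the same event has probability $F(r)$. Data processing now gives
$$
I(X;Y)\ge I(X;X')\ge a\log\frac1{F(r)}-\log2,
$$
which proves (3).

Fix $K>2^{\nu+1}$ and take $\delta=\epsilon^\nu$, $r=K\epsilon^\nu$. Dividing (3) by $\log(1/\epsilon)$ and letting $\epsilon\to0$ gives $d_R\ge(1-2^{\nu+1}/K)\,\nu\,d_P$. Let $K\to\infty$. ∎

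Both devices in this proof are standard in lossy compression. See [13] for resampling from the conditional law, and [14] for the reduction to a binary relative entropy.

## 4. Comparison with earlier proofs

The rigorous derivations of Proposition 1 that we know all pass through an auxiliary notion of dimension.

**Through balls.** The proof in [1] first replaces $H(\langle X\rangle_m)$ by the mean of $-\log\mathcal D(B(X,r))$, where $B(X,r)$ is the ball of radius $r$ about $X$. It then applies Jensen's inequality. The replacement is [3, Proposition 4], which compares balls and cubes in both directions.

**Through cubes.** The route of [5, 6] identifies the correlation dimension with the exponent of $\sum_z q_z^2$, and then compares this exponent with the entropy by convexity. To make the identification rigorous, one also bounds the correlation integral from above, by counting the cubes that a ball can meet. See [7, 9].

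**Through local dimensions.** One can compare both quantities with the pointwise dimension of $\mathcal D$, as in [8]. This requires almost-everywhere estimates and an exchange of limit and expectation.

The proof in Section 3.1 uses no auxiliary dimension, no count of neighboring cubes and no exchange of limits. Its content is the single-scale inequality (1). Neither step of (1) can be improved in general: if $X$ is uniform on $k$ points, all terms equal $1/k$ for large $m$.

The gain comes from deleting steps, and we claim no new mechanism for Proposition 1. A reader who keeps only the needed direction of the cube argument arrives at (1), and this shortened form may be folklore. If it is counted as known, Section 3.1 matches it and does not improve on it.

We have not simplified Proposition 2 beyond its presentation, and its one convexity step is contained in its statement. Indeed, take $X$ uniform on $[0,1]$ and $\rho(x,y)=1\{y<w(x)\}$ for a measurable $w$ with values in $[0,1]$. Proposition 2 then reads $E[w(X)^L]\ge(E[w(X)])^L$.

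## 5. Conclusions

The bound $\nu d_P\le d_I$ follows directly from $F((N/m)^\nu)\ge e^{-H(\langle X\rangle_m)}$, which holds for every source at every resolution. The RID and RCQ bounds can both be read from the tail inequality (2). The rate-distortion consequence has the direct, non-asymptotic form (3). None of these results needs the ball representation of the RID or its equality with the rate-distortion dimension.

## References

[1] C. Nuzman, J. Chae, K. R. Mestav and U. Mitra, "Pairwise distortion distribution for compression and quantization," arXiv:2611.11967, 2026.

[2] A. Rényi, "On the dimension and entropy of probability distributions," *Acta Math. Acad. Sci. Hungar.*, vol. 10, pp. 193–215, 1959.

[3] Y. Wu and S. Verdú, "Rényi information dimension: Fundamental limits of almost lossless analog compression," *IEEE Trans. Inf. Theory*, vol. 56, no. 8, pp. 3721–3748, 2010.

[4] T. Kawabata and A. Dembo, "The rate-distortion dimension of sets and measures," *IEEE Trans. Inf. Theory*, vol. 40, no. 5, pp. 1564–1572, 1994.

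[5] P. Grassberger and I. Procaccia, "Measuring the strangeness of strange attractors," *Physica D*, vol. 9, pp. 189–208, 1983.

[6] H. G. E. Hentschel and I. Procaccia, "The infinite number of generalized dimensions of fractals and strange attractors," *Physica D*, vol. 8, pp. 435–444, 1983.

[7] J.-M. Barbaroux, F. Germinet and S. Tcheremchantsev, "Generalized fractal dimensions: Equivalences and basic properties," *J. Math. Pures Appl.*, vol. 80, pp. 977–1012, 2001.

[8] A.-H. Fan, K.-S. Lau and H. Rao, "Relationships between different dimensions of a measure," *Monatsh. Math.*, vol. 135, pp. 191–201, 2002.

[9] J. Yang, A. Käenmäki and M. Wu, "A note on correlation and local dimensions," arXiv:1511.08191, 2015.

[10] X. Chen, C. Nuzman and S. Jalali, "Pairwise distortion distribution with graph-based importance sampling for quantization error and intrinsic dimension estimation," arXiv:2611.04341, 2026.

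[11] Z. Zhang, "Entropy estimation in Turing's perspective," *Neural Computation*, vol. 24, no. 5, pp. 1368–1389, 2012.

[12] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*, Cambridge University Press, 2025.

[13] Y. Blau and T. Michaeli, "Rethinking lossy compression: The rate-distortion-perception tradeoff," in *Proc. ICML*, 2019.

[14] V. Kostina, "Single-shot lossy compression: Mutual information bounds," arXiv:2602.07280, 2026.
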